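# One Half Is the Threshold: Online Maximin Shares for Additive Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of indivisible goods to $n$ agents who arrive one at a time, with valuations and order fixed by an oblivious adversary. Chawla, Huang, Kulkarni, Mehta and Shahkar showed that, with constant probability, all agents can receive $1/24$ of their maximin share (MMS), even for submodular valuations. We determine how far this factor can be raised for additive valuations: exactly to $1/2$.

Our main result is a lower bound. For fixed $\varepsilon>0$ and large $n$, every online algorithm achieves $(1/2+\varepsilon)$-MMS with probability at most $n^{-\Omega(\varepsilon^3)}$ on some additive instance that has an exact MMS allocation. Except with that probability, $\Omega(\varepsilon^2\log n)$ agents fall short.

Conversely, for additive valuations we achieve $1/2$-MMS for all agents with probability at least an absolute, though very small, constant. If $d$ agents may be skipped, the failure probability is exponentially small in $d$.

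## 1 Introduction

A depot with a fixed stock serves $n$ clients in turn. It learns what a client values only when she arrives, and it cannot take anything back. Each client compares her bundle with her *maximin share* [6], the most she can secure by splitting the original stock into $n$ bundles and keeping the worst.

Chawla et al. [1] showed that randomization makes this problem tractable. Their Single-or-Sample algorithm gives all submodular agents $1/24$ of their MMS with probability $0.423$. They also proved that $c$-MMS must fail with probability $\Omega(c^2)$, so constant success probability is the right goal. For additive agents, Li, Wang and Wu [2] obtained $1/15$-MMS with probability $0.62$, and showed that the expected ratio cannot exceed $1/2$.

Neither impossibility result restricts the factor attainable with constant probability. Both are consistent with an algorithm that matches the offline guarantee of $7/9$ [7] half of the time. This leaves the question:

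> *What is the largest fraction of the MMS that all online agents can receive with probability bounded away from zero?*

For additive agents the answer is $1/2$, and it is attained. Above $1/2$, the success probability decays polynomially in $n$.

| Factor | Agents allowed to fall short | Best success probability | Reference |
|---|---|---|---|
| $1/2$ | none | at least a constant $p^*>0$ | Theorem 5.1 |
| $1/2$ | $d$ | at least $1-Ce^{-d/C}$ | Theorem 6.1 |
| $1/2+\varepsilon$ | up to $\varepsilon^2(\ln n)/C$ | at most $n^{-\varepsilon^3/C}$ | Theorem 4.1 |

*Table 1. Results for additive valuations and an oblivious adversary. Here $C$ is an absolute constant. The last row is for fixed $\varepsilon\in(0,1/2]$ and large $n$.*

The lower bound applies to every class containing the additive valuations, so the factor $1/24$ of [1] can never be raised beyond $1/2$. Our algorithm is for additive valuations only, and we leave open whether submodular agents can also reach $1/2$.

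### 1.1 Technical Overview

**A market without slack.** Take $2n$ goods, each worth $1/2$. For any target above $1/2$ every agent needs two goods, so none can be wasted. Revealing a hidden random set of valuable goods defeats the algorithm about half of the time (Section 3). When this attack fails, however, it leaves the algorithm with a surplus. We need a repeatable attack that is biased against the algorithm.

**Stranding a good.** Each time the number of remaining agents halves, our adversary promotes some random goods to value $1$ and demotes slightly more to a small value $1/q$. The combined value of the demoted goods keeps the MMS at $1$. But nearly all of them have already been allocated, and a lone survivor is useless.

A promoted survivor saves one good, and a lone demoted survivor wastes one. Waste is more likely, at odds $q:(q-1)$, and this bias accumulates over $\Theta(\log n)$ phases.

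**Sampling at exactly one half.** Our algorithm follows the single-or-sample template of [1]. The analysis needs a sampling round to consume a constant factor less than one MMS bundle on average. Ordinary bag filling misses this, because two goods worth just under $1/2$ consume almost a full bundle. We complete a constant fraction of the bags with goods worth at most $1/3$. Three linear tests per agent certify that enough such goods remain.

**The last few agents.** Concentration gives nothing for the last $O(1)$ agents if there have been few sampling rounds. In that case we control their *average* loss. This guarantees that a good allocation exists, and a blind lottery finds one with constant probability.

**Organization.** Section 2 gives the model and Section 3 a warm-up. Section 4 proves the lower bound and Section 5 the matching guarantee. Sections 6–8 cover further consequences, implementation and related work.

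## 2 Preliminaries

There are $n$ agents and a finite set $M$ of goods, both known in advance. Agent $i$ arrives at time $i$, reveals a nonnegative additive valuation $v_i$, and irrevocably receives a set $A_i$ of unallocated goods. Her maximin share is
$$\mathsf{MMS}_i=\max_{(S_1,\dots,S_n)}\ \min_j v_i(S_j),$$
where the maximum is over partitions of $M$. Using $n+d$ parts instead defines the *1-out-of-$(n+d)$* share.

The adversary is *oblivious*: it fixes all valuations before the algorithm tosses its coins. As in [1], an algorithm is *$(c,p)$-competitive* if, on every instance, with probability at least $p$ all agents have $v_i(A_i)\ge c\cdot\mathsf{MMS}_i$.

For weights $x$ on goods we write $x(S)=\sum_{g\in S}x(g)$. We also write $t_+=\max\{t,0\}$.

## 3 Warm-Up: One Hidden Set

The following example is a variant of the hidden-set instances in [1, Theorem 2.1] and [2, Theorem 3.2].

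**Proposition 3.1.** *Let $n\to\infty$ through even values and let $d=o(\sqrt n)$. On a suitable random additive instance, every online algorithm gives more than half of the MMS to all but $d$ agents with probability at most $1/2+o(1)$.*

*Proof.* There are $2n$ goods. The first $n/2$ agents value each at $1/2$. The others value a uniformly random set $S$ of $n$ goods at $1$ each and the rest at $0$. All shares equal $1$.

Success requires that at most $n+2d$ goods survive the first half. They then lie in a set $W$ of size $n+2d$ chosen independently of $S$. Success also requires $|S\cap W|\ge n/2-d$. The hypergeometric variable $|S\cap W|$ has mean $n/2+d$ and variance $\Theta(n)$, and is asymptotically normal. The claim follows. ∎

## 4 Main Result: Vanishing Success Probability Above One Half

**Theorem 4.1.** *Let $\gamma=10^{-6}$. For all sufficiently large $n$ and every integer $3\le q\le\ln n$, there is a distribution over additive instances with $n$ agents, $2n$ goods and values in $\{0,1/q,1/2,1\}$ such that:*

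1. *Every instance has an exact MMS allocation.*
2. *For every online algorithm, even one that knows the distribution, with probability at least $1-n^{-\gamma/q^3}$ more than $\gamma q^{-2}\ln n$ agents receive at most $(1/2+1/q)$ times their MMS.*

By averaging, each randomized algorithm satisfies the second statement on some fixed instance. Taking $q=\lfloor1/\varepsilon\rfloor+1$ gives the last row of Table 1.

### 4.1 The construction

Set
$$K=\lfloor\tfrac13\log_2 n\rfloor,\qquad n_k=\Big\lfloor\frac{n}{300q^22^k}\Big\rfloor\quad(1\le k\le K),\qquad n_0=n,\qquad n_{K+1}=0.$$
Agents arrive in phases $0,\dots,K$. Phase $k$ has $n_k-n_{k+1}$ agents, so $n_k$ agents remain when it begins.

Initially all goods are *plain*. For $k=1,\dots,K$, draw uniformly at random two disjoint sets of currently plain goods:

- a *demoted* set $D_k$ of size $q2^k$;
- a *promoted* set $P_k$ of size $(q-1)2^k$.

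These goods cease to be plain. The draws ignore the allocation, so the adversary is oblivious. Every agent of phase $k$ has the valuation
$$v(g)=\begin{cases}1& g\in P_1\cup\dots\cup P_k,\\ 1/q& g\in D_k,\\ 0& g\in D_1\cup\dots\cup D_{k-1},\\ 1/2&\text{otherwise.}\end{cases}$$
In phase $0$ every good is worth $1/2$.

At most $H=4qn^{1/3}$ goods are ever promoted or demoted. Since $q\le\ln n$, for large $n$ and all $1\le k\le K$ we have
$$n_k\ge\frac{n}{600q^22^k}\qquad\text{and}\qquad H+2K\le n_k/2. \tag{1}$$

**Lemma 4.2.** *Every agent has MMS exactly $1$, and an exact MMS allocation exists.*

*Proof.* Phase-$0$ agents clearly have MMS $1$. An agent of phase $k\ge1$ can form the following disjoint sets of value $1$:

- $2(q-1)(2^k-1)$ promoted singletons;
- $2^k$ groups of $q$ goods from $D_k$;
- $n-(2q-1)(2^k-1)$ pairs of goods worth $1/2$.

These counts sum to $n+1$, so her MMS is at least $1$.

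A set worth more than $1$ has at least two goods, and at least three unless it contains a promoted good. Fewer than $n$ goods are promoted, so $2n$ goods cannot form $n$ such sets. Hence her MMS is exactly $1$.

Finally, give every agent two goods, with all demoted goods going to phase-$0$ agents. Everyone receives value at least $1$. ∎

### 4.2 Counting wasted goods

Fix an algorithm and its coins. Call an agent *served* if her value exceeds $1/2+1/q$, and let $F$ be the number of unserved agents.

Let $X_k$ and $Y_k$ count the goods of $D_k$ and $P_k$, respectively, that are unallocated when phase $k$ begins. Put
$$Z_k=\mathbf 1[X_k=1]-Y_k.$$

**Lemma 4.3.** $2F\ge\sum_{k=1}^K Z_k$.

*Proof.* If $X_k=1$, call the surviving good of $D_k$ *stranded*. It can go only to an agent of phase $k$, who values it at $1/q$, or to a later agent, who values it at $0$. So stranded goods contribute at most $1/q$ to any agent.

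A served agent therefore gets more than $1/2$ from unstranded goods. She holds either at least two of them, or one that she values at $1$. In the second case that good lies in some $P_k$ and was unallocated when phase $k$ began, so this case occurs at most $\sum_kY_k$ times. Counting unstranded goods gives
$$2(n-F)-\sum_kY_k\le 2n-\sum_k\mathbf 1[X_k=1].\qquad∎$$

Let $\ell_k$ count the goods that are plain before the $k$-th draw and unallocated when phase $k$ begins. Call phase $k$ *regular* if $n_k/2\le\ell_k\le3n_k$. Regularity is determined by the first $k-1$ draws.

**Lemma 4.4.** *If $F\le K$, then all phases $1,\dots,K$ are regular.*

*Proof.* All but at most $H$ served agents take at least two goods. So at least $2(n-n_k-F)-H$ goods are allocated before phase $k$, and $\ell_k\le2n_k+2F+H$.

At least $n_k-F$ of the remaining agents receive a good of positive value. Such a good is either counted by $\ell_k$ or was promoted earlier, so $\ell_k\ge n_k-F-H$. Now apply (1). ∎

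### 4.3 The bias of one phase

Let $a=\frac12\ln\frac q{q-1}\le\frac1q$ and $\kappa=1/(40000q^3)$.

**Lemma 4.5.** *Conditional on any first $k-1$ draws that make phase $k$ regular, $\mathbb E[e^{-aZ_k}]\le e^{-\kappa}$.*

*Proof.* Let $m'\in[n,2n]$ be the number of plain goods before the draw. Then $T=X_k+Y_k$ is hypergeometric with mean $\mu=(2q-1)2^k\ell_k/m'$. Regularity and (1) give
$$\frac1{2400q}\le\mu\le\frac1{50q}.$$
Sampling without replacement gives $\Pr[T=j]\le\mathbb E\binom Tj\le\mu^j/j!$. It also gives
$$\Pr[T=1]\ge\mathbb E[T-T(T-1)]\ge\mu-\mu^2.$$

If $T=0$, then $Z_k=0$. Given $T=1$, we have $Z_k=1$ with probability $q/(2q-1)$ and $Z_k=-1$ otherwise. Therefore
$$\mathbb E[e^{-aZ_k}\mid T=1]=\frac{2\sqrt{q(q-1)}}{2q-1}=\sqrt{1-\frac1{(2q-1)^2}}\le1-\frac1{8q^2}.$$

For $T\ge2$ we use $Z_k\ge-T$. Put $y=\mu e^a\le1$. Since $e^{aj}-1\le aje^{aj}$ and $e^{2a}\le3/2$,
$$\sum_{j\ge2}\frac{\mu^j}{j!}(e^{aj}-1)\le ay(e^y-1)\le2ay^2\le\frac{3\mu^2}q.$$
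Combining the cases and using $\mu(1+24q)\le1/2$,
$$\mathbb E[e^{-aZ_k}]\le1-\frac{\mu-\mu^2}{8q^2}+\frac{3\mu^2}q\le1-\frac\mu{16q^2}\le e^{-\kappa}.\qquad∎$$

*Proof of Theorem 4.1.* Part 1 is Lemma 4.2. For part 2, let
$$W=\prod_{k=1}^K\mathbf 1[\text{phase }k\text{ is regular}]\;e^{-aZ_k}.$$
Successive conditioning and Lemma 4.5 give $\mathbb E W\le e^{-\kappa K}$.

Set $f=q\kappa K/4\le K$. If $F\le f$, then Lemmas 4.3 and 4.4 give $W\ge e^{-2af}\ge e^{-\kappa K/2}$. By Markov's inequality,
$$\Pr[F\le f]\le e^{-\kappa K/2}.$$
For large $n$ we have $K\ge0.4\ln n$. Hence $f\ge\gamma q^{-2}\ln n$ and $\kappa K/2\ge\gamma q^{-3}\ln n$. Averaging over the algorithm's coins completes the proof. ∎

## 5 Main Result: One Half with Constant Probability

**Theorem 5.1.** *There is an absolute constant $p^*>0$ and an online algorithm that is $(1/2,p^*)$-competitive for additive valuations, for every number of agents and goods.*

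### 5.1 Three tests for each agent

If $|M|<n$, all shares are zero. Otherwise we may replace any valuation with zero MMS by the all-ones valuation. So assume all shares are positive, and scale them to $1$.

Fix an agent and one of her MMS partitions, breaking all ties deterministically. Define weights $u$ as follows.

- If a bundle contains a good worth at least $1/2$, call one such good *large*. Give it weight $1$ and the rest of the bundle weight $0$.
- Otherwise call the bundle *ordinary*, and scale its values down to total $1$.

Then $u(M)=n$, and $u(A)\ge1/2$ implies $v(A)\ge1/2$.

Suppose there are $b$ ordinary bundles. The *gap* of an ordinary bundle is $1/2$ minus its largest weight. Choose $\delta>0$ so that at least $b/2$ gaps are at most $\delta$ and at least $b/2$ are at least $\delta$.

- A *head* is the top good of an ordinary bundle with gap at most $\delta$. Let $h$ be the indicator of heads.
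- A *filler* is a good of an ordinary bundle other than its top two, so its weight is at most $1/3$. Let $z=\min\{u/\delta,1\}$ on fillers and $z=0$ elsewhere.

In a bundle with gap at least $\delta$, the fillers have total $u$-weight at least $2\delta$, and hence total $z$-weight at least $1$. Thus $h(M)\ge b/2$ and $z(M)\ge b/2$.

The agent's three *tests* are the weight functions that equal $1$ on large goods and, elsewhere,
$$u,\qquad \tfrac23(u+h),\qquad \tfrac23(u+z).$$
Each test takes values in $[0,1]$ and has total weight at least $n$. The tests do not depend on the algorithm's coins.

### 5.2 Sampling a bag

**Lemma 5.2.** *Let $\beta\ge2000$. Suppose $R$ contains no large good and has weight at least $\beta$ under each test. Then there is a random set $A\subseteq R$ such that:*

1. *$u(A)\ge1/2$ always.*
2. *$\Pr[g\in A]\le1/(1.01\beta)$ for every good $g$.*
3. *$\mathbb E[e^{x(A)/10^6}]\le30000$ for every fixed $x:R\to[0,1]$ with $x(R)\le3\beta$.*

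*Proof.* We first select the goods to use.

- If $u(R)\ge5\beta/4$, shrink $R$ until $5\beta/4\le u(R)\le5\beta/4+1/2$. Put $k=0$ and $G=\emptyset$.
- Otherwise the last two tests give $h(R),z(R)\ge\beta/4$. Set aside $k=\lfloor\beta/10\rfloor$ heads and a set $G$ of fillers with $\beta/4\le z(G)\le\beta/4+1$.

In both cases $U=u(R)$ satisfies
$$U\le2\beta,\qquad U+k/6\ge61\beta/60-1/6. \tag{2}$$

*Packets.* Let $J=\lceil2000\beta\rceil$. To *deal* a set $E$, sort it by decreasing $u$, pad it with weightless dummies, and cut it into blocks of $J$ goods. Distribute each block among $J$ packets by an independent uniform bijection.

Suppose a nonnegative weight $y$ is nonincreasing along this order. Each good outside the first block then weighs at most the average of the preceding block. So every packet has $y$-weight at most $\max_E y+y(E)/J$.

Deal $G$ into $J$ *filler packets*. Each has $u\le1/3+0.001$ and $z\le1.001$. Make each set-aside head its own packet. Deal the rest of $R$ into $J$ further packets, each with $u\le0.501$. There are at most $5000\beta$ packets in all.

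*Bags.* For each set-aside head, add filler packets until its bag has $u\ge1/2$. While a bag is incomplete, its fillers have $u<\delta$ and hence $z<1$. Each bag therefore uses $z$-weight below $2.5$. Since $z(G)\ge2.5k$, all $k$ bags are completed. Each has $u\le5/6+0.001$.

Group the unused packets into further bags, closing a bag once it has $u\ge1/2$. Each of these has $u\le1.001$, and less than $1/2$ is left over. If $t$ is the total number of bags, then
$$U\le1.001\,t-k/6+1/2.$$
By (2) and $\beta\ge2000$, this gives $t\ge1.015\beta$.

Discard the at most $0.005\beta$ bags that have more than $10^6$ packets. Let $A$ be uniform among the remaining bags, of which there are at least $1.01\beta$. Parts 1 and 2 follow.

For a dealt packet $S$, the weight $x(S)$ is a sum of independent $[0,1]$ variables and has mean at most $x(R)/J\le1$. So $\mathbb Ee^{x(S)}\le e^{e-1}<6$. The bound $6$ also holds for a head packet. Every retained bag $A'$ satisfies
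$$e^{x(A')/10^6}\le\sum_{\text{packets }S\text{ of }A'}e^{x(S)}.$$
Summing over bags gives $\mathbb Ee^{x(A)/10^6}\le6\cdot5000\beta/(1.01\beta)\le30000$. ∎

### 5.3 The algorithm

Let $\eta=1/400$. The absolute integer constants $L\ge4000$ and $s\ge L$ are fixed in Section 5.6.

At any time, let $R$ be the set of unallocated goods, $N$ the number of agents not yet processed, and $r$ the number of sampling rounds so far. The *benchmark* is
$$B=N+\eta r.$$

> **Main rule for an arriving agent.**
> 1. If one of her tests gives $R$ weight below $(1-\eta)B$, halt.
> 2. Otherwise, if $R$ contains one of her large goods, give her one such good (a *special* round).
> 3. Otherwise give her the set of Lemma 5.2 with $\beta=(1-\eta)B$ (a *sampling* round).

> **Lottery for the last $k$ agents.**
> Choose uniformly a vector $(m_1,\dots,m_k)$ of nonnegative integers with sum $2k$. Put $\zeta=1/(32k)$. Independently reserve each remaining good for the $j$-th of these agents with probability $(1-\zeta)m_j/(2k)+\zeta/k$. Each agent receives her reserved goods on arrival.

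If $n\le s$, use the lottery for everyone. Otherwise apply the main rule to the first $n-s$ agents. At that point, continue with the main rule if $\eta r\ge L$, and switch to the lottery if not.

The main rule is thus applied only when $B\ge L$. Unless it halts, it gives the agent at least half of her MMS.

**Lemma 5.3.** *There are absolute constants $\lambda>0$ and $\rho<1$, independent of $L$ and $s$, with the following property. Condition on the history before a sampling round, and let $x:R\to[0,1]$ be determined by that history.*

1. *If $x(R)\le B$, then $\mathbb Ee^{\lambda(x(A)-1+\eta)}\le\rho$.*
2. *If $x(R)\le(1+\eta)B$, then $\mathbb Ee^{\lambda(x(A)-1)}\le\rho$.*

*Proof.* Since $1.01(1-\eta)(1-2\eta)\ge1$, each good is taken with probability at most $(1-2\eta)/B$.

Let $\xi=x(A)-1+\eta$ in the first case and $\xi=x(A)-1$ in the second. In both cases $\mathbb E\xi\le-\eta$ and $|\xi|\le x(A)+1$.

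For $\lambda\le10^{-6}/2$, Lemma 5.2(3) bounds $\mathbb E[\xi^2e^{\lambda|\xi|}]$ by an absolute constant $C_1$. The inequality $e^t\le1+t+t^2e^{|t|}$ gives
$$\mathbb Ee^{\lambda\xi}\le1-\lambda\eta+C_1\lambda^2.$$
Take $\lambda=\min\{10^{-6}/2,\ \eta/(2C_1)\}$ and $\rho=1-\lambda\eta/2$. ∎

### 5.4 The main rule rarely halts

**Lemma 5.4.** *Suppose the main rule is run from the first agent until some stopping time, and is applied only when $B\ge L\ge4000$. Then it halts with probability at most $C_2e^{-\lambda\eta L/2}$, for an absolute constant $C_2$.*

*Proof.* Fix an agent $i$ and one of her tests $w$. Track the *deficit* $Q=(B-w(R))_+$, which starts at $0$.

A special round lowers $B$ by $1$ and $w(R)$ by at most $1$, so it cannot increase $Q$.

Before a sampling round, scale $w$ down on $R$ to weights $x$ of total $\min\{w(R),B\}=B-Q$. Then $w(R\setminus A)\ge B-Q-x(A)$, while $B$ falls by $1-\eta$. The new deficit therefore satisfies
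$$Q'\le(Q+x(A)-1+\eta)_+.$$
By Lemma 5.3(1), $\mathbb E[e^{\lambda Q'}\mid\text{history}]\le1+\rho e^{\lambda Q}$.

Let $Q_r$ be the deficit just after the $r$-th sampling round, with $Q_0=0$. Put
$$\phi_r=\mathbb E\big[e^{\lambda Q_r}\,\mathbf 1[\text{at least }r\text{ sampling rounds occur}]\big].$$
Then $\phi_0=1$ and $\phi_r\le1+\rho\phi_{r-1}$, so $\phi_r\le1/(1-\rho)$ for all $r$.

Suppose $w$ causes a halt at agent $i$ after exactly $r$ sampling rounds. With $N=n-i+1$, this requires $Q_r>\eta(N+\eta r)$ and $N+\eta r\ge L$. Markov's inequality and a union bound over agents, tests and $r$ bound the halting probability by
$$\frac3{1-\rho}\sum_{\substack{N\ge1,\ r\ge0\\N+\eta r\ge L}}e^{-\lambda\eta(N+\eta r)}\le\frac{3e^{-\lambda\eta L/2}}{1-\rho}\sum_{N\ge1,\ r\ge0}e^{-\lambda\eta(N+\eta r)/2}.$$
The last sum is a finite absolute constant. ∎

### 5.5 The lottery

The existence step below adapts the bidding argument of Babaioff, Ezra and Feige [5] for unequal entitlements.

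**Lemma 5.5.** *Suppose $k$ agents have weights $y_j:R\to[0,1]$ with totals $V_j\in(0,2k]$ satisfying*
$$\sum_j\frac1{V_j}\le1+\frac1{8k}.$$
*Then the lottery gives every agent $j$ weight at least $1/2$ under $y_j$, with probability at least some $p_k>0$ depending only on $k$.*

*Proof.* Put $\sigma=1/(4096k^4)$. Call a good *heavy* if some $y_j$ gives it weight above $\sigma$, and *light* otherwise. There are at most $2k^2/\sigma$ heavy goods.

Replace the light goods by $2k$ identical tokens. Each token carries a $1/(2k)$ fraction of every agent's light weight, so it weighs at most $1$.

*An allocation of heavy goods and tokens.* Let $\theta=\frac12(1+\frac1{8k})$. An agent is *active* while her weight is below $\theta$. Repeatedly choose an active agent $j$ and an unassigned item $g$ maximizing $y_j(g)/V_j$, and give $g$ to $j$.

Each agent receives items in nonincreasing order of her own weight. She ends either with at most one item, or with a last item of weight below $\theta$. Either way her weight is at most $2\theta$.

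Suppose agent $i$ stays active to the end. Then all items are assigned, and the owner $j$ of each item $g$ has $y_j(g)/V_j\ge y_i(g)/V_i$. Summing over items gives
$$1\le2\theta\sum_j\frac1{V_j}-\frac\theta{V_i}\le\theta\Big(2-\frac1{4k}\Big)=1-\frac1{64k^2},$$
a contradiction. So everyone reaches $\theta$. Assign any leftovers arbitrarily.

*Finding it.* With probability at least $(2k+1)^{-k}(\zeta/k)^{2k^2/\sigma}$, the lottery's vector equals these token counts and every heavy good goes to its owner.

Conditional on this, each agent's weight has mean at least $(1-\zeta)\theta\ge1/2+1/(32k)$ and variance at most $2k\sigma$. By Chebyshev's inequality, she falls below $1/2$ with probability at most $2k\sigma(32k)^2=1/(2k)$. So all agents succeed with conditional probability at least $1/2$. ∎

### 5.6 Bounding the success probability (Proof of Theorem 5.1)

Let $p=1-e^{-\lambda/10}$. Choose $L\ge4000$ with $C_2e^{-\lambda\eta L/2}\le p/3$, and put $r_0=L/\eta$. Then choose $s\ge r_0^4$ with $se^{-\lambda s^{1/4}}\le p/3$. In particular, $s\ge6400$ and $\eta s\ge r_0$.

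If $n\le s$, apply Lemma 5.5 with $y_j=u_j$ and $V_j=n$. From now on assume $n>s$.

For each of the last $s$ agents $j$ we maintain a number $\Delta_j$, initially $0$, with the invariant
$$u_j(R)\ge N-\Delta_j. \tag{3}$$
Special rounds preserve (3) without changing $\Delta_j$. In a sampling round, scale $u_j$ down on $R$ to weights $x_j$ of total $(N-\Delta_j)_+$, and add $x_j(A)-1$ to $\Delta_j$. This also preserves (3). We stop updating after $r_0$ sampling rounds, after agent $n-s$, or at a halt, whichever comes first.

Always $\Delta_j\ge-r_0$. So at each update
$$x_j(R)\le N+r_0\le(1+\eta)B.$$
The average of the $x_j$ also takes values in $[0,1]$ and satisfies this bound. Let $\bar\Delta$ be the average of the $\Delta_j$. By Lemma 5.3(2), $e^{\lambda\bar\Delta}$ and each $e^{\lambda\Delta_j}$ are supermartingales. Their final values therefore satisfy
$$\Pr[\bar\Delta\ge1/10]\le1-p,\qquad\Pr[\max_j\Delta_j>s^{1/4}]\le p/3.$$

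By Lemma 5.4, with probability at least $p/3$ the following all hold: the algorithm does not halt, $\bar\Delta<1/10$, and every $|\Delta_j|\le s^{1/4}$.

On this event, either the main rule serves everyone, or the lottery starts after fewer than $r_0$ sampling rounds. In the second case (3) is still valid, so we can scale $u_j$ down on $R$ to total $V_j=s-\Delta_j\in[s/2,2s]$. Moreover,
$$\sum_j\frac1{V_j}=\sum_j\Big(\frac1s+\frac{\Delta_j}{s^2}+\frac{\Delta_j^2}{s^2V_j}\Big)\le1+\frac1{10s}+\frac2{s^{3/2}}\le1+\frac1{8s}.$$
The lottery uses fresh randomness, so Lemma 5.5 applies. The theorem holds with $p^*=\frac p3\min_{k\le s}p_k$. ∎

## 6 Additional Properties

The constant $p^*$ is extremely small. The relaxations of [1, Section 5] remove the need for the lottery and give success probability close to one.

**Theorem 6.1.** *There is an absolute constant $C$ such that, for additive valuations, each of the following can be achieved online with probability at least $1-Ce^{-d/C}$:*

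1. *Every agent outside a prescribed set of $d$ agents receives half of her MMS.*
2. *Every agent receives half of her 1-out-of-$(n+d)$ share.*

*Proof.* For part 1, skip the prescribed agents and regard them as arriving last. For part 2, append $d$ fictitious agents. In both cases the main rule is needed only while $B\ge d$. For $d\ge4000$, apply Lemma 5.4 with $L=d$. For smaller $d$ the claim is vacuous once $C$ is large. ∎

A constant $d$ thus gives success probability $0.99$ at factor $1/2$. At any fixed larger factor, Theorem 4.1 makes the success probability tend to $0$ for every constant $d$. For the 1-out-of-$(n+d)$ version, apply it to $n+d$ agents and give the last $d$ nothing.

Taking $d=O(\log n)$ gives failure probability at most $1/n$. So for additive agents, the factor $1/24$ in the "all but $O(\log n)$ agents" guarantee of [1] can be replaced by $1/2$. By Proposition 3.1, it cannot be replaced by anything larger.

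## 7 Efficient Implementation

The algorithm runs in polynomial time given each agent's MMS partition, which is NP-hard to compute. The analysis uses only that every bundle of the partition reaches the agent's target. Woeginger's approximation scheme [8] finds a partition whose bundles are all worth at least $(1-\varepsilon)\mathsf{MMS}$. This gives a polynomial-time $\frac{1-\varepsilon}2$-MMS algorithm for every fixed $\varepsilon>0$, with the same success probabilities. Theorem 4.1 holds regardless of computation.

## 8 Related Work

*Agent arrivals with unknown valuations.* The model, the single-or-sample template, and the use of exponential moments of a deficit come from Chawla et al. [1]. Our packets are a form of their bucketed sampling. For additive goods, Li, Wang and Wu [2] achieve $c$-MMS with probability $1-85c^2$ for $c\le1/15$, and an expected ratio of $1/10$. Their bound of $1/2$ on the expected ratio does not force the success probability to vanish at any factor $c\le1$.

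*Agent arrivals with known types.* Kulkarni, Mehta and Shahkar [3] introduced this setting. For stochastic arrivals, under conditions on the type probabilities, they approach $1/2$-MMS. Their Example 3.2 already shows the difficulty caused by goods worth just under $1/2$.

Zhou [4] determines the asymptotically optimal factor for $k$ known types, including randomized guarantees as $k\to\infty$ and the failure probability tends to $0$. Zhou's deterministic policy also trims weights and obtains a deficit recursion like the one in Lemma 5.4. Our threshold concerns the opposite regime, where the success probability need only stay bounded away from $0$.

## 9 AI Disclosure

This manuscript, including its proofs, was produced by an AI system. It has not been refereed.

## References

[1] S. Chawla, Z. Huang, P. Kulkarni, R. Mehta and P. Shahkar. Single-or-Sample: Online fair allocation for combinatorial agents. arXiv:2609.32286, 2026.

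[2] H. Li, F. Wang and X. Wu. Randomized algorithm for MMS allocation of chores with online agent arrivals. arXiv:2610.15443, 2026.

[3] P. Kulkarni, R. Mehta and P. Shahkar. Online fair division: Towards ex-post constant MMS guarantees. arXiv:2503.02088, 2025.

[4] Z. Zhou. Sharp asymptotics for online maximin share allocation with known types. arXiv:2611.31732, 2026.

[5] M. Babaioff, T. Ezra and U. Feige. Fair-share allocations for agents with arbitrary entitlements. *ACM Conference on Economics and Computation*, 2021.

[6] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119(6), 2011.

[7] X. Huang and S. Zhou. An FPTAS for 7/9-approximation to maximin share allocations. Preprint, 2025.

[8] G. J. Woeginger. A polynomial-time approximation scheme for maximizing the minimum machine completion time. *Operations Research Letters* 20(4), 1997.
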